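# A sharp growth condition for series estimators of functionals that are smooth in the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newey (1997) proved asymptotic normality for nonlinear functionals of a series regression with $K$ terms when $\zeta^4K^2/n\to0$, where $\zeta$ is the largest length of the orthonormalized vector of terms. This paper determines how far that condition can be weakened for scalar functionals with a Lipschitz derivative on a supremum norm ball of bounded continuous, or bounded measurable, functions. We maintain i.i.d. sampling and moment, growth and undersmoothing conditions of the kind used for linear functionals. For any basis meeting them, the $t$-ratios of all such functionals with a given derivative are asymptotically standard normal if and only if $\zeta^4/(nV_K)\to0$, where $V_K/n$ is the variance of the linear term. Sufficiency rests on Grothendieck's inequality and allows arbitrarily slow uniform convergence. In contrast, an example shows that Newey's condition cannot be weakened at all if the functional is smooth only on the closed span of the basis.

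*Key words*: Series estimation; Nonlinear functionals; Delta method; Grothendieck's inequality

*JEL classification*: C14; C21

## 1. Introduction

Consumer surplus and many other economic quantities are nonlinear functionals $a(g_0)$ of a regression $g_0(x)=E[y|x]$. They are commonly estimated by $a(\hat g)$, where $\hat g$ is a least squares fit on $K$ approximating functions. Inference treats $a$ as if it were linear. The usual justification bounds the linearization error by the square of the uniform error $|\hat g-g_0|_0=\sup_x|\hat g(x)-g_0(x)|$. This leads to the familiar requirement of uniform convergence faster than $n^{-1/4}$ (Newey and McFadden, 1994).

Newey (1997) obtained the condition $\zeta^4K^2/n\to0$ in this way. Better uniform rates were later found by de Jong (2002), Belloni et al. (2015) and Chen and Christensen (2015), the last of whom also treat nonlinear functionals. For bases with polynomially bounded Lipschitz constants, the latter rates replace $K^2$ by $(\log n)^2$. Work on smooth functionals in general Banach spaces also relies on the norm of the estimation error (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026). In the other direction, Cattaneo et al. (2019) find a first order bias in a class of two-step estimators when $K$ is proportional to $\sqrt n$.

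This paper shows that the uniform error does not determine the linearization error. Over Newey's class of functionals for the norm $|\cdot|_0$, the worst linearization error has exact order $\zeta^2/n$, which is the order of the largest *pointwise* variance. The upper and lower bounds hold for each basis separately. In the $\sqrt n$-consistent case, with four moments and undersmoothing, the quantities required to vanish are as follows.

| Basis | Newey (1997) | Using later uniform rates | Sharp condition |
|---|---|---|---|
| General | $\zeta^4K^2/n$ | $\zeta^4(\log n)^2/n$, for Lipschitz bases | $\zeta^4/n$ |
| Power series | $K^6/n$ | $K^4(\log n)^2/n$ | $K^4/n$ |
| Splines | $K^4/n$ | $K^2(\log n)^2/n$ | $K^2/n$ |

The gain over the later literature is logarithmic for the two classical bases and is the full factor $K^2$ in general. Theorem 5 shows that no improvement of uniform rates could produce it.

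The upper bound has two steps. Grothendieck's inequality shows that the singular values of the Hessian of $a$, taken with respect to the regression coefficients, have a sum of order at most $\zeta^2$. A dimension-free inequality for sums of independent vectors, Lemma A.3, then converts this into a bound on the remainder. Its proof borrows integration by parts, as used for the smoothed maximum by Chatterjee (2005), and the idea of applying the Poincaré inequality to a gradient (cf. Chatterjee, 2009). That a Lipschitz derivative is a strong restriction in a supremum norm was observed by Wells (1969).

To fix notation, let $x$ have distribution $F_0$ and support $\mathcal X\subset\mathbb R^r$. Let $p(x)$ be the vector of $K=K(n)\to\infty$ approximating functions, with $K$ nonrandom. Normalize it so that $E[p(x)p(x)']=I$, and put
$$\zeta=\sup_{x\in\mathcal X}\|p(x)\|,$$
so that $\zeta^2\ge K$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. With $p_i=p(x_i)$, the estimators are
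$$\hat Q=\frac1n\sum_i p_ip_i',\qquad \hat\beta=\hat Q^-\frac1n\sum_i p_iy_i,\qquad \hat g=p'\hat\beta,\qquad \hat\theta=a(\hat g),$$
and the target is $\theta_0=a(g_0)$. Let $\mathcal G$ be either the space of all bounded continuous functions on $\mathcal X$ or that of all bounded measurable ones, with norm $|\cdot|_0$. We assume that it contains $g_0$ and the approximating functions.

## 2. Convergence rates

The first three conditions concern only the linear theory. Write $\varepsilon=y-g_0(x)$.

*Assumption 1.* The data are i.i.d., $\mathrm{Var}(y|x)$ has a positive lower bound, and $E[|\varepsilon|^q|x]$ is bounded for some $q>2$.

Let $\omega=E|p'G|_0$, where $G$ is a standard normal vector in $\mathbb R^K$.

*Assumption 2.* Either (a) $q=4$ and $\zeta^2K/n\to0$, or (b) $K(\zeta^2\log n/n)^{(q-2)/2}\to0$ and $\omega^2/n\to0$.

Part (a) is what Newey requires for linear functionals. Part (b) accommodates the later literature. For splines and power series on a cube, $\omega\le C\zeta\sqrt{\log K}$, so (b) follows from the condition $\zeta^{q/(q-2)}\sqrt{\log n/n}\to0$ used by Chen and Christensen (2015).

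Fix a bounded linear functional $D$ on $\mathcal G$, which will be the derivative of $a$. Define
$$A=D(p),\qquad \Sigma=E[p(x)p(x)'\varepsilon^2],\qquad V_K=A'\Sigma A,\qquad \bar g=E[\hat g\,|\,x_1,\dots,x_n].$$

*Assumption 3.* $\liminf V_K>0$, and either (a) $\sqrt n\inf_\beta|g_0-p'\beta|_0\to0$, or (b) $\sqrt{n/V_K}\,|\bar g-g_0|_0\to_p0$.

Part (a) is Newey's undersmoothing condition. Part (b) can be weaker when $V_K$ diverges.

*Assumption 4.* The scalar functional $a$ is Fréchet differentiable on an open ball of $\mathcal G$ centered at $g_0$. Its derivative $D(\cdot\,;g)$ equals $D$ at $g_0$, and for some $L$,
$$|D(h;g)-D(h;\tilde g)|\le L|h|_0|g-\tilde g|_0$$
for all $h\in\mathcal G$ and all $g,\tilde g$ in the ball.

This is Newey's Assumption 5(b) for the norm $|\cdot|_0$, with the growth condition removed and the domain made explicit. His consumer surplus functionals satisfy it. Let $\hat A=D(p;\hat g)$. When $\hat g$ lies outside the ball, $\hat\theta$ and $\hat A$ may be defined arbitrarily.

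*Theorem 1. Under Assumptions 1–4, $|\hat g-g_0|_0\to_p0$ and*
$$\hat\theta-\theta_0-D(\hat g-g_0)=O_p(\zeta^2/n),\qquad \|\hat A-A\|=O_p(\zeta^2/\sqrt n).$$

Newey's corresponding bounds are larger by factors $K$ and $\sqrt K$. The next result shows that the first bound cannot be improved for any admissible basis, along any subsequence.

*Theorem 2. Let Assumptions 1–3 hold. For every $\eta>0$ and every infinite set of sample sizes there is a functional $c$, with a Lipschitz derivative on all of $\mathcal G$, such that*

*(i) $c$ and its derivative vanish at $g_0$;*

*(ii) for infinitely many $n$ in the set, with probability at least $1-\eta$, $c(\hat g)=\zeta^2/n$ and the derivative of $c$ vanishes at $\hat g$.*

The functional depends on the model and on the sequence $K(n)$, but it does not change with $n$. Because its derivative at $\hat g$ is zero, the error it creates leaves no trace in the estimated standard error.

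## 3. Asymptotic normality

The delta method variance estimator is
$$\hat V=\hat A'\hat Q^-\hat\Sigma\hat Q^-\hat A,\qquad \hat\Sigma=\frac1n\sum_ip_ip_i'[y_i-\hat g(x_i)]^2 .$$
Consider the ratios $T_n=\sqrt n(\hat\theta-\theta_0)/V_K^{1/2}$ and $\hat T_n=\sqrt n(\hat\theta-\theta_0)/\hat V^{1/2}$.

*Theorem 3. Let Assumptions 1–3 hold. If*
$$\zeta^4/(nV_K)\to0,\tag{1}$$
*then $T_n\to_d N(0,1)$ and $\hat T_n\to_d N(0,1)$ for every $a$ satisfying Assumption 4. If (1) fails, then for every $t>0$ and $\eta>0$ some $a$ satisfying Assumption 4 has*
$$\limsup_n\Pr(T_n>t,\ \hat T_n>t)\ge1-\eta .$$

Thus, once (1) fails, the usual confidence interval can have coverage arbitrarily close to zero along a subsequence. Necessity refers to the class of functionals with derivative $D$, and a particular member may tolerate more terms.

When $V_K$ is at least of order $\zeta^2/K$, condition (1) follows from $\zeta^2K/n\to0$. Nonlinearity then adds nothing to Newey's conditions for linear functionals. This happens whenever $\zeta^2$ is of order $K$, and also whenever $V_K$ has its largest possible order $\zeta^2$.

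## 4. $\sqrt n$-Consistency

The variance $V_K$ converges under the following condition.

*Assumption 5.* $D(g)=E[v(x)g(x)]$, where $0<E[v(x)^2]<\infty$ and $\min_\beta E[\{v(x)-p(x)'\beta\}^2]\to0$.

Let $V=E[v(x)^2\mathrm{Var}(y|x)]$.

*Theorem 4. Let Assumptions 1–3 and 5 hold. Then $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ for every $a$ satisfying Assumption 4 if and only if $\zeta^4/n$ is bounded. Also,*
$$\sqrt n(\hat\theta-\theta_0)\to_d N(0,V)\tag{2}$$
*for every such $a$ if and only if $\zeta^4/n\to0$, and in that case $\hat V\to_pV$.*

With four moments, $\zeta^4/n\to0$ implies Assumption 2, so it is the only upper bound on $K$ that is needed.

The estimator evaluates $a$ only on the span of the approximating functions. Nevertheless, the proof of Theorem 1 uses smoothness in directions outside that span. The following example shows that this is unavoidable.

*Theorem 5. There are a model with $g_0=0$ and standard normal errors, and nested bases of sizes $K=2^{J+1}-2$ with $\zeta^2=K$, such that the following hold whenever $K\to\infty$ and $K^2/n\to0$.*

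*(i) $|\hat g-g_0|_0=(1+o_p(1))K/\sqrt n$.*

*(ii) Conclusion (2) holds for every functional satisfying Assumptions 4 and 5.*

*(iii) Some functional satisfies Assumptions 4 and 5 with $\mathcal G$ replaced by the closed span of the bases, and obeys (2) if and only if $\zeta^4K^2/n\to0$.*

By (i) and (ii), $\sqrt n$-normality for the whole class is compatible with arbitrarily slow uniform convergence. By (iii), Newey's condition is exactly the best general condition available to an argument that examines $a$ only on the closed span, as his does. For power series and splines on a cube, that span contains all continuous functions, so the distinction does not arise.

## 5. Power series

Let the approximating functions span the first $K$ monomials, ordered by nondecreasing total degree.

*Assumption 6.* $\mathcal X=[-1,1]^r$, $x$ has a density bounded away from zero, $\mathcal G=C(\mathcal X)$, $D\ne0$, and $g_0\in C^s(\mathcal X)$ for an integer $s\ge1$.

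*Theorem 6. For power series the following hold.*

*(i) Suppose that Assumption 1 holds with $q=4$, Assumptions 4 and 6 hold, $K^4/n\to0$, and $\sqrt nK^{-s/r}\to0$. Then $\hat T_n\to_dN(0,1)$. If Assumption 5 also holds, so does (2).*

*(ii) Suppose that $x$ has a density on $[-1,1]^r$ bounded away from zero and infinity, $\varepsilon$ is standard normal and independent of $x$, and $\hat Q$ is nonsingular with probability tending to one. If (2) holds for all $g_0\in C^s$ and all functionals satisfying Assumptions 4 and 5, then $K^4/n\to0$ and $\sqrt nK^{-s/r}=O(1)$.*

In the setting of (ii), a sequence $K(n)$ that serves all these regressions and functionals therefore exists exactly when $s>2r$. Newey's requirement $s>3r$ can be lowered that far and no further.

## 6. Regression splines

Now use tensor product splines with equally spaced knots and fixed degree $m\ge\max(1,s-1)$.

*Theorem 7. For splines, both parts of Theorem 6 hold with $K^2/n\to0$ in place of $K^4/n\to0$.*

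The smoothness threshold is now $s>r$, compared with Newey's $s>2r$. The conditions on $K$ are the ones he gave for linear functionals. The fourth moment in this result cannot be replaced by a lower one.

*Theorem 8. For splines and uniform $x$ on $[-1,1]^r$, let $g_0=0$ and*
$$a(g)=\int g\,dF_0+\sum_{j\ge2}j^{-3}\Big(\int|g|^j\,dF_0\Big)^{2/j}.$$
*This functional satisfies Assumptions 4 and 5. For each $q\in(2,4)$ there are errors satisfying Assumption 1 and a sequence with $K^2/n\to0$ for which $\sqrt n(\hat\theta-\theta_0)$ is not bounded in probability.*

## 7. Conclusion

For functionals with a Lipschitz derivative on a supremum norm ball of $\mathcal G$, and under Assumptions 1–3, the worst error from linearization has the order of the largest pointwise variance. Comparing it with the standard error gives the necessary and sufficient condition (1). The results do not cover data-dependent $K$, or norms involving derivatives of $g$, which Newey's Theorem 2 also allows.

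## Appendix. Proofs of Theorems

The letter $C$ stands for a positive constant whose value may change. Write $X=(x_1,\dots,x_n)$. Let $\|\cdot\|_*$ be the sum of the singular values of a matrix. It dominates both the Frobenius norm and the sum of the absolute diagonal entries. We use three published results.

*Grothendieck's inequality* (see Pisier, 2012). If a real matrix $H$ satisfies $|u'Hw|\le\max_j|u_j|\max_k|w_k|$ for all $u,w$, then for all Euclidean vectors $b_j,\tilde b_k$,
$$\Big|\sum_{j,k}H_{jk}b_j'\tilde b_k\Big|\le2\max_j\|b_j\|\max_k\|\tilde b_k\|.$$

*Rudelson's inequality* (Rudelson, 1999; Belloni et al., 2015). If $Y_i$ are i.i.d. positive semidefinite $K\times K$ matrices, $K\ge2$, and $\|Y_i\|\le B$, then
$$E\Big\|\frac1n\sum_iY_i-EY_1\Big\|\le C\Big(\frac{B\log K}n+\sqrt{\frac{B\|EY_1\|\log K}n}\Big).$$

*Gaussian inequalities* (Ledoux, 2001). If $G$ is standard normal and $h$ is $\ell$-Lipschitz, then $\mathrm{Var}\,h(G)\le E\|\nabla h(G)\|^2$ and $\Pr(h(G)>Eh(G)+t)\le e^{-t^2/(2\ell^2)}$.

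We also use two standard consequences of Jensen's inequality. Let $\nu$ be a seminorm and let $G$ denote a standard normal vector of the appropriate dimension. If $U$ has independent symmetric coordinates bounded by $l$, and $T$ is a matrix, then
$$E\nu(U)\le l\sqrt{\pi/2}\,E\nu(G),\qquad E\nu(TG)\le\|T\|\,E\nu(G).\tag{A.1}$$

The first lemma collects the linear theory, following Newey (1997) and Chen and Christensen (2015). Put
$$\tilde\Sigma=\frac1n\sum_ip_ip_i'\varepsilon_i^2,\qquad S=\hat Q^-\frac1n\sum_ip_i\varepsilon_i,$$
so that $\hat g=\bar g+p'S$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, so $V_K\asymp\|A\|^2$.

*Lemma A.1. Under Assumptions 1–3:*

*(i) $\zeta^2/n\to0$, $\omega^2/n\to0$, $E\|\hat Q-I\|\to0$, and $E\|\tilde\Sigma-\Sigma\|\to0$;*

*(ii) $\sqrt n\,u'S/(u'\Sigma u)^{1/2}\to_dN(0,1)$ for any nonrandom $u=u_n\neq0$;*

*(iii) $|\bar g-g_0|_0=o_p(\zeta/\sqrt n)$ and $D(\bar g-g_0)=o_p(\sqrt{V_K/n})$.*

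*Proof.* Under Assumption 2(a), $\omega\le\zeta\sqrt K$, and the expected squared Frobenius norm of $\tilde\Sigma-\Sigma$ is at most $C\zeta^2K/n$.

Under 2(b), choose $M_n$ with $M_n^2\zeta^2\log n/n\to0$ and $KM_n^{2-q}\to0$. The terms with $|\varepsilon_i|>M_n$ contribute at most $CKM_n^{2-q}$ to $E\|\tilde\Sigma-\Sigma\|$. Rudelson's inequality handles the others. In both cases, replacing $\varepsilon_i$ by one gives the result for $\hat Q$.

For (ii), take $\|u\|=1$. The difference between $\sqrt n\,u'S$ and $n^{-1/2}\sum_iu'p_i\varepsilon_i$ has conditional mean zero and conditional variance $o_p(1)$. Lyapunov's condition holds because
$$n^{1-q/2}E|u'p_i\varepsilon_i|^q\le C(\zeta^2/n)^{(q-2)/2}\to0 .$$

Under Assumption 3(a), choose $\beta$ with $|g_0-p'\beta|_0=o(n^{-1/2})$. Least squares contracts the sample mean square, so $\bar g=p'(\beta+b)$ with $\|b\|=o_p(n^{-1/2})$. Both claims in (iii) follow. Under 3(b), they follow from $V_K\le C\zeta^2$, which holds because $\|A\|^2=D(p'A)\le C\zeta\|A\|$. QED.

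The constants in the next two lemmas are universal. In particular, they do not depend on any dimension.

*Lemma A.2. Let $\nu\le\|\cdot\|$ be a seminorm on $\mathbb R^J$ with $E\nu(G)\le\rho/100$. Let $f$ be smooth on $\{\nu<\rho\}$, with $f(0)=0$, $\nabla f(0)=0$, and*
$$|u'\nabla^2f(z)w|\le\nu(u)\nu(w),\qquad\|\nabla^2f(z)\|_*\le8 .$$
*Let $\sigma$ have independent coordinates, each of which is either a symmetric random sign or identically zero. Then*
$$E\big[\{f(\sigma)^2+\|\nabla f(\sigma)\|^2\}1(\nu(\sigma)\le\rho/8)\big]\le C.$$

*Proof.* The hypotheses give $|f(z)|\le\nu(z)^2/2$ and $|\nabla f(z)'u|\le\nu(z)\nu(u)$. We may therefore assume $\rho\ge8$.

Let $\chi(z)=\min\{1,(3-4\nu(z)/\rho)_+\}$. Define $h=\chi f$ and $W=\chi\nabla f$, extended by zero to $\mathbb R^J$. They are Lipschitz, and they equal $f$ and $\nabla f$ on $\{\nu\le\rho/2\}$. The Jacobian of $W$ is $\chi\nabla^2f+\nabla f\,\nabla\chi'$, whose second term has rank at most one. Hence, almost everywhere,
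$$|h|\le\rho^2,\qquad\|\nabla h\|\le3\rho,\qquad|W'u|\le\rho\nu(u),\qquad\|\nabla W\|_*\le12.\tag{A.2}$$

Let $U$ have independent coordinates uniform on $[-l_j,l_j]$, with each $l_j\in\{1,2\}$. It is a 2-Lipschitz image of $G$, and $E\nu(U)\le\rho/16$ by (A.1). The Gaussian inequalities give, for Lipschitz $\varphi$,
$$E[(\rho+\nu(U))^21(\nu(U)>\rho/8)]\le C,\qquad\mathrm{Var}\,\varphi(U)\le4E\|\nabla\varphi(U)\|^2.\tag{A.3}$$

Suppose that $\nu(z)\le\rho/4$. On the event $\nu(U)\le\rho/8$,
$$h(z+U)-f(z)=\int_0^1W(z+tU)'U\,dt.$$
By (A.2) and (A.3), the complementary event contributes at most $C$ to the expectation of either side. For $0<t\le1$, integration by parts in each coordinate gives
$$|E[W(z+tU)'U]|=t\Big|E\sum_j\tfrac12(l_j^2-U_j^2)\,\partial_jW_j(z+tU)\Big|\le24 .$$
Therefore
$$|Eh(z+U)-f(z)|\le C\qquad\text{if }\nu(z)\le\rho/4.\tag{A.4}$$

Next let $\nu(z)\le\rho/8$ and $\|u\|=1$, so that $\nu(z+u)\le\rho/4$. Taylor's theorem gives
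$$|f(z+u)-f(z)-\nabla f(z)'u|\le\tfrac12 .$$
On the event $\nu(U)\le\rho/8$ it also gives
$$|h(z+u+U)-h(z+U)-W(z+U)'u|\le\tfrac12 .$$
Take expectations, using (A.2) and (A.3) on the complementary event, and apply (A.4) at $z$ and $z+u$. Since $u$ is arbitrary,
$$\|EW(z+U)-\nabla f(z)\|\le C\qquad\text{if }\nu(z)\le\rho/8.\tag{A.5}$$

Let $\bar U$ be uniform on $[-2,2]^J$. At $z=0$, (A.4) and (A.5) bound the means of $h(\bar U)$ and $W(\bar U)$. Apply the variance inequality to each coordinate of $W$ and sum. By (A.2), this gives $E\|W(\bar U)\|^2\le C$.

Since $\nabla h=W$ on $\{\nu<\rho/2\}$, (A.2) and (A.3) now yield $E\|\nabla h(\bar U)\|^2\le C$. A second use of the variance inequality gives $Eh(\bar U)^2\le C$.

Finally, take $U$ independent of $\sigma$, with $l_j=1$ where $\sigma_j$ is a sign and $l_j=2$ where it is zero. Then $\sigma+U$ has the distribution of $\bar U$. Apply (A.4) and (A.5) at $z=\sigma$, followed by the conditional Jensen inequality. The expectation in the lemma is then at most $C+2Eh(\bar U)^2+2E\|W(\bar U)\|^2$. QED.

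*Lemma A.3. Let $a$ have an $L$-Lipschitz derivative on $\{g\in\mathcal G:|g-g_*|_0<\delta\}$, and put*
$$F(b)=a(g_*+p'b)-a(g_*)-D(p'b;g_*).$$
*Let $Z_1,\dots,Z_n$ be independent mean zero vectors in $\mathbb R^K$, with sum $S$ and $\Theta=E\|\sum_iZ_iZ_i'\|<\infty$. For every $t>0$, with probability at least $1-C/t-C\omega\sqrt\Theta/\delta$,*
$$|p'S|_0<\delta,\qquad|F(S)|\le tL\zeta^2\Theta,\qquad\|\nabla F(S)\|\le tL\zeta^2\sqrt\Theta .$$

*Proof.* Orthonormality of $p$ is not used here. After replacing $(a,p,Z_i)$ by $(a/L,p/\zeta,\zeta Z_i)$, we may assume $L=\zeta=1$. Write $[b]=|p'b|_0$, a seminorm bounded by $\|b\|$.

*Step 1: the Hessian.* Triangulate $\mathbb R^K$ into simplices of diameter at most one. Let $b_j$ be the finitely many vertices of those meeting the unit ball, so that $\|b_j\|\le2$. Let $\phi_j(x)$ be the barycentric coordinate of $p(x)$ attached to $b_j$. It is a continuous function of $p(x)$, so $\phi_j\in\mathcal G$, and
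$$\phi_j\ge0,\qquad\sum_j\phi_j=1,\qquad\sum_jb_j\phi_j=p.$$

Put $\Phi u=\sum_ju_j\phi_j$, and let $B$ have rows $b_j'$. Then $|\Phi u|_0\le\max_j|u_j|$ and $\Phi Bb=p'b$.

Convolve the function $u\mapsto a(g_*+\Phi u)$ with a smooth probability density of small support. The Hessian $H$ of the result satisfies $|u'Hw|\le|\Phi u|_0|\Phi w|_0$. For any orthogonal matrix $O$, Grothendieck's inequality gives
$$\mathrm{tr}(OB'HB)=\sum_{j,k}H_{jk}(Ob_j)'b_k\le8 .$$
The maximum of the left side over $O$ is $\|B'HB\|_*$.

Compose the smoothed function with $B$ and subtract its affine part at zero. As the support shrinks, the resulting functions and their gradients converge to $F$ and $\nabla F$ on $\{[b]<3\delta/4\}$. Below we bound moments on an event that does not depend on the smoothing. By Fatou's lemma we may thus assume that $F$ is smooth on this set, with
$$|u'\nabla^2Fw|\le[u][w],\qquad\|\nabla^2F\|_*\le8 .$$

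*Step 2: random signs.* Fix a vector $b$ with $[b]\le\delta/16$, and a matrix $\Gamma$ with $K$ rows whose norm $\gamma$ satisfies $\omega\gamma\le\delta/400$. Let $\sigma$ be a vector of independent signs, and let $1_\sigma$ indicate $[\Gamma\sigma]\le\delta/16$. We claim that
$$E\big[|F(b+\Gamma\sigma)-F(b)-\nabla F(b)'\Gamma\sigma|\,1_\sigma\big]\le C\gamma^2,\tag{A.6}$$
$$E\big[\|\nabla F(b+\Gamma\sigma)-\nabla F(b)\|^2\,1_\sigma\big]\le C\gamma^2.\tag{A.7}$$

These are trivial if $\gamma=0$. Otherwise let $T=(\Gamma,\ \gamma I_K)$ and $\tau=\|T\|=\sqrt2\gamma$. Define
$$f(z)=\frac{F(b+Tz)-F(b)-\nabla F(b)'Tz}{\tau^2},\qquad\nu(z)=\frac{[Tz]}\tau,\qquad\rho=\frac\delta{2\tau}.$$
By (A.1), $E\nu(G)\le\omega\le\rho/100$. Lemma A.2 therefore applies to the vector $(\sigma,0)$. Its bound on $f$ gives (A.6), and its bound on the last $K$ coordinates of $\nabla f$ gives (A.7).

*Step 3: general summands.* Let $(Z_{il})_{i\le n}$, $l\ge1$, be independent copies of $(Z_i)_{i\le n}$, the first being the original. Put
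$$S_k=2^{-k}\sum_{l\le2^k}\sum_iZ_{il},\qquad\Delta_k=S_k-S_{k+1}.$$
Then $S_0=S$, and $S_k\to0$ almost surely.

Let $\Gamma_k$ have columns $2^{-k-1}(Z_{il}-Z_{i,l+2^k})$ for $i\le n$ and $l\le2^k$, and let $\gamma_k=\|\Gamma_k\|$. The columns sum to $\Delta_k$. Exchanging the two members of any pair reverses one column, leaves $S_{k+1}$ and $\gamma_k$ unchanged, and preserves the joint distribution. So, with independent signs $\sigma$,
$$(\Delta_k,S_{k+1},\gamma_k)\overset d=(\Gamma_k\sigma,S_{k+1},\gamma_k).\tag{A.8}$$

The matrix inequality $(u-w)(u-w)'\le2uu'+2ww'$ gives $E\gamma_k^2\le2^{-k}\Theta$. By (A.1) and (A.8), $E[\Delta_k]\le C\omega2^{-k/2}\sqrt\Theta$, where the brackets denote the seminorm. Hence the event
$$\mathcal E=\Big\{\sum_k[\Delta_k]\le\delta/16,\quad\omega\sup_k\gamma_k\le\delta/400\Big\}$$
has probability at least $1-C\omega\sqrt\Theta/\delta$. On $\mathcal E$, every $[S_k]$ and $[\Delta_k]$ is at most $\delta/16$.

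For each $k$, bound $1_{\mathcal E}$ by the indicator of the restrictions on $[S_{k+1}]$, $[\Delta_k]$ and $\gamma_k$ alone. Then (A.6)–(A.8) give
$$E\big(|F(S_k)-F(S_{k+1})-\nabla F(S_{k+1})'\Delta_k|\,1_{\mathcal E}\big)\le C2^{-k}\Theta,$$
$$E\big(\|\nabla F(S_k)-\nabla F(S_{k+1})\|^2\,1_{\mathcal E}\big)\le C2^{-k}\Theta .$$
Since $\nabla F(0)=0$, the second bound and Minkowski's inequality imply
$$E\big(\|\nabla F(S_k)\|^21_{\mathcal E}\big)\le C2^{-k}\Theta.\tag{A.9}$$

Let $u_k$ be the unit vector in the direction of $\nabla F(S_{k+1})$, or zero if that is undefined. It is a function of $S_{k+1}$, so (A.8) gives $E(u_k'\Delta_k)^2\le E\gamma_k^2$. By (A.9) and the Cauchy–Schwarz inequality,
$$E\big(|\nabla F(S_{k+1})'\Delta_k|\,1_{\mathcal E}\big)\le C2^{-k}\Theta .$$
Summing over $k$ yields $E(|F(S)|1_{\mathcal E})\le C\Theta$. This bound, (A.9) at $k=0$, and Markov's inequality complete the proof. QED.

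*Proof of Theorem 1.* Condition on $X$, and apply Lemma A.3 with $g_*=\bar g$ and $Z_i=\hat Q^-p_i\varepsilon_i/n$. By Lemma A.1, any sufficiently small fixed $\delta$ is admissible with probability tending to one. Moreover,
$$\Theta\le\|\hat Q^-\|^2E(\|\tilde\Sigma\|\,|\,X)/n=O_p(1/n),$$
so that $\omega\sqrt\Theta\to_p0$. As $\delta$ is arbitrarily small, $|\hat g-g_0|_0\to_p0$. With $\bar A=D(p;\bar g)$, the lemma also gives
$$a(\hat g)-a(\bar g)-\bar A'S=O_p(\zeta^2/n),\qquad\|\hat A-\bar A\|=O_p(\zeta^2/\sqrt n).$$

Assumption 4 and Lemma A.1(iii) give
$$\|\bar A-A\|\le L\zeta|\bar g-g_0|_0=o_p(\zeta^2/\sqrt n),\qquad a(\bar g)-\theta_0-D(\bar g-g_0)=o_p(\zeta^2/n).$$
The conditional second moment of $(\bar A-A)'S$ is at most $\|\bar A-A\|^2\Theta$, so this term is also $o_p(\zeta^2/n)$. Adding the terms proves the theorem. QED.

*Proof of Theorem 2.* Put $t_n=\zeta/\sqrt n\to0$ and $\hat e=\hat g-g_0$. Choose $z_n\in\mathcal X$ with $\|p(z_n)\|\ge\zeta/2$. By Lemma A.1, $\hat e(z_n)$ is asymptotically normal with mean zero and a standard deviation of exact order $t_n$. Also, with probability tending to one, $\sup_xE(\hat e(x)^2|X)\le Ct_n^2$.

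There is therefore $M\ge1$ such that, for all large $n$ and every nonrandom probability measure $\pi$ on $\mathcal X$,
$$\Pr\Big(t_n^2/M\le\hat e(z_n)^2\le Mt_n^2,\ \int\hat e^2d\pi\le Mt_n^2\Big)\ge1-\eta.\tag{A.10}$$

Select large sample sizes $n_j$ from the given set, and abbreviate $t_{n_j},z_{n_j}$ to $t_j,z_j$. Make the selection so sparse that $4M^2jt_j^2<t_{j-1}^2$. Let $\pi_j$ put mass $1/j$ on each of $z_1,\dots,z_j$.

Choose smooth functions $\psi,\varphi$ with values in $[0,1]$. Let $\psi$ equal one on $[1/M,M]$ and vanish outside $(1/(2M),2M)$. Let $\varphi$ equal one on $(-\infty,M]$ and vanish on $[2M,\infty)$. For $e\in\mathcal G$, define
$$c_j(e)=t_j^2\,\psi\big(e(z_j)^2/t_j^2\big)\,\varphi\Big(\int e^2d\pi_j\big/t_j^2\Big).$$
Each of the two quadratic forms $R(e)$ appearing here has first derivative of norm at most $2R(e)^{1/2}$ and second derivative of norm at most 2. Hence the first and second derivatives of $c_j$ have norms at most $Ct_j$ and $C$, uniformly in $j$.

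The functional $c_j$ vanishes off the closed set
$$\Omega_j=\Big\{e:\ e(z_j)^2\ge t_j^2/(2M),\ \int e^2d\pi_j\le2Mt_j^2\Big\}.$$
These sets are disjoint. Indeed, if $e\in\Omega_j$ and $i<j$, then
$$e(z_i)^2\le2Mjt_j^2<t_i^2/(2M).$$
Every partial sum of the $c_j$ therefore has second derivative bounded by the same $C$. Since $\sum_jt_j<\infty$, the series $c(g)=\sum_jc_j(g-g_0)$ and its derivative converge uniformly. So $c$ has a Lipschitz derivative.

Part (i) holds because no $\Omega_j$ contains zero. For part (ii), use (A.10) with $n=n_j$ and $\pi=\pi_j$. On that event both cutoffs in $c_j(\hat e)$ equal one and have derivative zero, while all other terms vanish with their derivatives. QED.

*Proof of Theorem 3.* Lemma A.1 gives $\sqrt{n/V_K}\,D(\hat g-g_0)\to_dN(0,1)$. By uniform consistency, the squared residuals differ from $\varepsilon_i^2$ by at most $o_p(1)(1+\varepsilon_i^2)$, uniformly in $i$. Thus $\|\hat\Sigma-\tilde\Sigma\|\le o_p(1)\|\hat Q+\tilde\Sigma\|$, and
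$$\|\hat Q^-\hat\Sigma\hat Q^--\Sigma\|\to_p0.\tag{A.11}$$
Under (1), Theorem 1 makes the remainder $o_p(\sqrt{V_K/n})$ and gives $\|\hat A-A\|=o_p(\|A\|)$. Hence $\hat V/V_K\to_p1$, and both limits follow.

If (1) fails, then $\zeta^2/\sqrt{nV_K}\ge\kappa>0$ on an infinite set of sample sizes. Take $c$ from Theorem 2 for this set and for $\eta/2$, and let $a=D+\Lambda c$. On the event in that theorem, $\hat A=A$ and
$$T_n=\sqrt{n/V_K}\,D(\hat g-g_0)+\Lambda\zeta^2/\sqrt{nV_K}.\tag{A.12}$$
On the same event, $\hat T_n=(1+o_p(1))T_n$ by (A.11). A sufficiently large constant $\Lambda$ gives the conclusion. QED.

*Proof of Theorem 4.* The function $p'A$ is the mean square projection of $v$ on the approximating functions. Hence $V_K=E[(p'A)^2\varepsilon^2]\to V$. The assertions about (2) and $\hat V$ follow from Theorem 3 and its proof.

If $\zeta^4/n$ is bounded, Theorem 1 gives $\sqrt n$-consistency. Otherwise apply Theorem 2 along a subsequence on which $\zeta^4/n\to\infty$. Then (A.12) shows that $T_n$ is not bounded in probability for $a=D+c$. QED.

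*Proof of Theorem 5.* Let $x$ be uniform on $[0,1]$, let $y$ be standard normal and independent of $x$, and let $\mathcal G$ be the bounded measurable functions. Put $k_j=2^j$. Choose measurable maps $u_j$ from $[0,1]$ to the unit sphere of $\mathbb R^{k_j}$ such that the $u_j(x)$, $j\ge1$, are independent and uniformly distributed.

Let $p$ stack $\sqrt{k_j}u_j$ for $j\le J$. Then $E[pp']=I$ and $\zeta^2=K$. Because the $u_j$ have full joint support, a function $g=\sum_j\sqrt{k_j}u_j'b_j$ has
$$|g|_0=\sum_j\sqrt{k_j}\|b_j\|.\tag{A.13}$$

When $K^2/n\to0$, we have $\|\hat Q-I\|\to_p0$. Given $X$ and nonsingular $\hat Q$, the vector $\sqrt n\hat\beta$ is $N(0,\hat Q^{-1})$. Thus $n\|\hat b_j\|^2$ has conditional mean $(1+o_p(1))k_j$ and conditional variance $O_p(k_j)$, uniformly in $j$. Summing gives
$$\sum_j\sqrt{k_j}\|\hat b_j\|=(1+o_p(1))\frac K{\sqrt n},\qquad\sum_jk_j\|\hat b_j\|^2=(1+o_p(1))\frac{K^2}{3n}.$$
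The first equation is (i), and (ii) follows from Theorem 4.

For (iii), define $a(g)=b_{11}+\sum_jk_j\|b_j\|^2$ on the closed span, where $b_{11}$ is the first coefficient. By (A.13), its derivative is 2-Lipschitz. Assumption 5 holds with $v$ equal to the first basis function, and $V=1$. Finally,
$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\hat b_{11}+(1+o_p(1))K^2/(3\sqrt n).$$
The first term converges to $N(0,1)$. So (2) holds exactly when $K^4/n=\zeta^4K^2/n\to0$. QED.

*Proof of Theorems 6 and 7.* Let $\lambda=2$ for power series and $\lambda=1$ for splines. The proofs of Theorems 4 and 7 of Newey (1997) give $\zeta^2\le CK^\lambda$, and $\inf_\beta|g-p'\beta|_0=O(K^{-s/r})$ for $g\in C^s$.

Choose a continuous $g$ with $D(g)\ne0$ and uniform approximations $p'\beta$ to it. The inequality $|D(p'\beta)|\le\|A\|\,|p'\beta|_0$ shows that $\liminf V_K>0$. Part (i) now follows from Theorems 3 and 4.

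For (ii), let $\iota=(1,\dots,1)$. The quantity $\|p(\iota)\|^2$ is the maximum of $g(\iota)^2/\int g^2dF_0$ over the span, and it is at least $K^\lambda/C$. For splines, this follows by taking the B-spline that equals one at $\iota$. For power series, compare with the uniform density and use products of Legendre polynomials. The squared value at $\iota$ of the normalized product with multi-index $\alpha$ is $\prod_j(2\alpha_j+1)$, and these sum to order $K^2$.

Take $g_0=0$ and the two functionals $\int g\,dF_0$ and $\int g\,dF_0+g(\iota)^2$. By hypothesis, their normalized estimators have the same limit distribution. One is never smaller than the other, so their difference $\sqrt n\hat g(\iota)^2$ tends to zero in probability.

Put $u=p(\iota)/\|p(\iota)\|$. Given $X$ and nonsingular $\hat Q$, the variable $\hat g(\iota)$ is centered normal with variance
$$p(\iota)'\hat Q^{-1}p(\iota)/n\ge\|p(\iota)\|^2/(n\,u'\hat Qu).$$
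Since $E(u'\hat Qu)=1$, it follows that $K^{2\lambda}/n\to0$. In particular, $\|\hat Q-I\|\to_p0$.

Next let $\Pi$ be the mean square projection on the span, and define on $L^2(F_0)\times C^s$ the bilinear form
$$B_n(v,g)=\int v\,(g-\Pi g)\,dF_0 .$$
Its norm is at least $K^{-s/r}/C$. To see this, take $2K$ smooth bumps with disjoint supports and a common mean square of order $K^{-1-2s/r}$, scaled so that all their signed sums lie in the unit ball of $C^s$. Since $\Pi$ has rank $K$, averaging over the signs shows that some sum retains at least half of its mean square in the residual.

Suppose that $\sqrt nK^{-s/r}$ is unbounded, and put $d_n=n^{-1/2}(1+\zeta K^{-s/r})$. Because $\zeta/\sqrt n\to0$, the norms of $B_n/d_n$ are unbounded. The uniform boundedness principle gives fixed $v\neq0$ and $g_0$ for which $B_n(v,g_0)/d_n$ is unbounded.

For $a(g)=\int vg\,dF_0$ and $e=g_0-\Pi g_0$, with probability tending to one,
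$$\hat\theta-\theta_0=-B_n(v,g_0)+A'S+A'\hat Q^{-1}\frac1n\sum_ip_ie(x_i).$$
Here $\|A\|$ is bounded and $A'S=O_p(n^{-1/2})$. The last average has mean zero and expected squared norm at most $C\zeta^2K^{-2s/r}/n$. Hence $\hat\theta-\theta_0=-B_n(v,g_0)+O_p(d_n)$. As $d_n\ge n^{-1/2}$, this contradicts (2). QED.

*Proof of Theorem 8.* Write $\|g\|_j$ for the $L^j(F_0)$ norm. Differentiation and Hölder's inequality show that, away from zero, the second derivative of $\|g\|_j^2$ in direction $h$ lies between $0$ and $2(j-1)\|h\|_j^2$. Its first derivative is continuous and vanishes at zero. So Assumption 4 holds with $L=2\sum_{j\ge2}(j-1)j^{-3}$, and Assumption 5 holds with $v=1$.

Choose $\bar q\in(q,4)$ and $\kappa\in(3/4-1/\bar q,\ 1/2)$, and let $K\asymp n^\kappa$. Let $\varepsilon$ be symmetric and independent of $x$, with $\Pr(|\varepsilon|>t)=t^{-\bar q}$ for $t\ge1$. Since $K^2/n\to0$, we have $\|\hat Q-I\|\to_p0$ and $\int\hat g\,dF_0=O_p(n^{-1/2})$.

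At every $x$, some B-spline has value at least $(m+1)^{-r}$ and mean square at most $C/K$. Thus $\|p(x)\|^2\ge K/C$. With probability tending to one, every leverage $p_i'\hat Q^{-1}p_i/n$ is then at least $K/(Cn)$.

The largest $|\varepsilon_i|$ exceeds $n^{1/\bar q}$ with probability at least $1-e^{-1}$. Condition on everything except its sign. For at least one of the two signs, the fitted value at that observation is at least as large in absolute value as the error times its leverage. Hence $|\hat g|_0\ge Kn^{1/\bar q-1}/C$ with probability bounded away from zero.

The absolute value of a spline of fixed degree is at least half its maximum on a set of measure at least $1/(CK)$. For $j=\lceil\log K\rceil$, this gives $\|\hat g\|_j\ge|\hat g|_0/C$. Therefore, with probability bounded away from zero,
$$\sqrt n\Big(\hat\theta-\int\hat g\,dF_0\Big)\ge\frac{n^{2\kappa+2/\bar q-3/2}}{C(\log n)^3}.$$
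The right side diverges and $\theta_0=0$. QED.
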